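# On the Approximability of Causal Counterfactual Explanations in XAI

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal counterfactual explanation recommends interventions on some features and lets the others respond according to a structural causal model. Artelt, Olsen and Tierney (2025) single out the complexity of these explanations as an open area. We determine their approximability for linear causal mechanisms and linear models, where the non-causal problem has a closed-form solution. For $n$ features and causal depth $D$, the best ratio achievable in polynomial time is $2^{\Theta(\min\{D,\,n/\log n\})}$, assuming Gap-ETH. In particular, bounded depth allows a constant-factor approximation, however many features there are. We also prove a dichotomy for minor-closed classes of causal graphs. Bounded treewidth gives a fully polynomial-time approximation scheme, and on every other such class the ratio $2^{n^{1-\varepsilon}}$ is NP-hard. We close with the consequences for guarantees that can be demanded of explanation providers.

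## 1 Introduction

A person who receives an unfavorable automated decision often wants to know how to reverse it. A counterfactual explanation names a cheap change of the input that does so (Wachter et al., 2017). When features influence one another, such advice can fail, because acting on one feature also moves its causal descendants. Karimi et al. (2021) therefore ask for a cheapest set of *interventions* in a structural causal model (SCM).

This adds a combinatorial choice of where to intervene, which implementations have handled by searching all subsets of the actionable features (von Kügelgen et al., 2022). In their survey of the complexity of explanations, Artelt et al. (2025) find no result for the causal setting and call this absence alarming. They also ask which parameters are the computational bottleneck of an explanation method. This leads to our central question: how close to optimal can an efficiently computed causal counterfactual be, and which properties of the causal graph decide this?

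For ReLU networks, additive trees and kNN models, Artelt et al. (2025) prove inapproximability without any causal structure. To isolate the difficulty that causality adds, we take both the mechanisms and the model to be linear. Our contributions are the following.

1. We give a polynomial-time $2.8^D$-approximation for causal graphs of depth $D$. The ratio does not depend on the number of features or on the coefficients.
2. We give a $2^{n/B}$-approximation in time $2^{O(B)}$, up to polynomial factors, for arbitrary causal graphs.
3. We show that both results are optimal up to the constants in the exponents.
4. We determine which minor-closed classes of causal graphs admit an approximation scheme.

Section 2 provides the background and Section 3 reviews earlier work. Section 4 states the new results, whose proofs are in Appendix A. Section 5 discusses implications and open questions.

## 2 Background & Foundations

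### 2.1 Causal Counterfactual Explanations

A linear SCM on real features $1,\dots,n$ consists of equations $x_j=\sum_{i<j}w_{ij}x_i+u_j$. Its *causal graph* has an edge $i\to j$ whenever $w_{ij}\ne0$. A set $A$ of features is *actionable*.

An *action* $(I,\delta)$ consists of a set $I\subseteq A$ and shifts $\delta\in\mathbb R^I$. It replaces the equation of each $j\in I$ by $x_j=(x_{\rm orig})_j+\delta_j$ and keeps the individual's exogenous terms $u$ (Karimi et al., 2021). The resulting change $\Delta=x_{\rm cf}-x_{\rm orig}$ satisfies

$$
\Delta_j=\delta_j\quad(j\in I),\qquad \Delta_j=\sum_{i<j}w_{ij}\Delta_i\quad(j\notin I).
$$

A feature in $I$ with $\delta_j=0$ is *held*: it keeps its value although its parents may change.

The model has a linear score $a^\top x$, as a perceptron or a logistic regression does. We write $S(I,\delta)=a^\top\Delta$ for the change of the score, and $\tau>0$ for the increase needed to obtain the requested prediction.

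**Definition 1 (CAUSAL-CFE problem).** Fix $p\in\{1,2,\infty\}$. Given $A$ and rational $w$, $a$, $\tau$ and cost weights $c_j>0$, solve

$$
\min_{(I,\delta)}\ \theta(\delta)=\big\|(c_j\delta_j)_{j\in I}\big\|_p\qquad\text{s.t. } S(I,\delta)\ge\tau .
$$

All our results hold for each of the three values of $p$.

For fixed $I$ the score change is linear in the shifts: $S(I,\delta)=\sum_{j\in I}e_j(I)\delta_j$. We call $e_j(I)$ the *effect* of $j$. Let

$$\Gamma=\max\{S(I,\delta):\theta(\delta)\le1\}.$$

Shifts can be rescaled and negated, so the optimal cost is $\tau/\Gamma$, and the instance is infeasible if $\Gamma=0$. It therefore suffices to approximately maximize $|S|$ at unit cost. We will use

$$
\max_{I,\ j\in I}\frac{|e_j(I)|}{c_j}\ \le\ \Gamma\ \le\ \max_I\sum_{j\in I}\frac{|e_j(I)|}{c_j}. \tag{1}
$$

For $p=1$ the left inequality is an equality.

**Remark 1.** Without causal edges, $\Gamma$ is the dual norm of $(a_j/c_j)_{j\in A}$. A similar closed form holds if shifts are added to the structural equations instead of replacing them. The difficulty of Definition 1 comes from the fact that an intervention cuts the paths through its target.

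### 2.2 Computational Complexity

An *$\alpha$-approximation algorithm* returns, on every feasible instance, a feasible action that costs at most $\alpha$ times the optimum. A *fully polynomial-time approximation scheme* (FPTAS) achieves $\alpha=1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. We write $\mathrm{poly}$ for a polynomial in the input length. Logarithms are to base 2.

*Gap-ETH* (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts that, for some $\gamma,\eta>0$, no algorithm running in time $O(2^{\gamma m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\eta m$ clauses. Our lower bounds extend to randomized algorithms under the randomized versions of the assumptions.

Let $\mathrm{MC}(G)$ be the size of a maximum cut of a loopless multigraph $G=(V,E)$ without isolated vertices. The standard reduction from 3-SAT to Max-Cut has linear size and preserves constant gaps (Papadimitriou & Yannakakis, 1991). Together with the PCP theorem (Arora et al., 1998), it gives the following.

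**Fact 1.** There is $\rho>0$ such that, given $G$ and an integer $k$, it is NP-hard to distinguish $\mathrm{MC}(G)\ge k$ from $\mathrm{MC}(G)\le k/(1+\rho)$. Under Gap-ETH there is $\gamma>0$ such that this cannot be done in time $O(2^{\gamma m})$, where $m=|V|+2|E|+1$.

We also need the algorithmic Grothendieck inequality.

**Fact 2 (Alon & Naor, 2006).** Let $K=1.79$. Given a rational matrix $M$, a randomized polynomial-time algorithm finds, with exponentially small failure probability, signs $\sigma_i,s_j\in\{\pm1\}$ such that

$$K\sum_{i,j}M_{ij}\sigma_is_j\ \ge\ \sum_{i,j}M_{ij}\langle v'_i,v_j\rangle$$

for all vectors $v'_i,v_j$ of Euclidean norm at most 1. A deterministic algorithm achieves this with a larger constant $K$.

### 2.3 Specific graph parameters

The *depth* $D$ is the largest number of actionable features on a directed path. The *skeleton* is the causal graph with directions ignored, and *treewidth* refers to the skeleton. The model is not a node of this graph, so it may read all features. A class of graphs is *minor-closed* if it is closed under deleting vertices and edges and under contracting edges.

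## 3 Overview of Computational Complexity Results

### 3.1 Counterfactual Explanations

Non-causal counterfactuals are computable in polynomial time for perceptrons and are NP-hard for ReLU networks (Barceló et al., 2020). Artelt et al. (2025) collect the results for further models and add the inapproximability theorems mentioned above.

Work on causal recourse has concentrated on modeling and identification. Karimi et al. (2020) and Plecko et al. (2026) study what can be recommended when the SCM is not fully known. Avasarala et al. (2026) use linear SCMs with additive interventions. Complexity results for actual causation in discrete SCMs (Eiter & Lukasiewicz, 2002) concern a different problem. We know of no earlier approximation guarantee or inapproximability result for Definition 1. Table 1 summarizes ours.

| Causal graphs | Polynomial-time ratio | Ruled out | Assumption |
|---|---|---|---|
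| Bounded treewidth | $1+\varepsilon$ | exact solution | P ≠ NP |
| Fixed depth $D\ge4$ | $2.8^D$ | $2^{cD}$ for some $c>0$ | P ≠ NP |
| Depth $4\le D=o(n/\log n)$ | $2.8^D$ | $2^{cD}$ for some $c>0$ | Gap-ETH |
| Planar | $2^{\varepsilon n/\log n}$ | $2^{n^{1-\varepsilon}}$ | P ≠ NP |
| Arbitrary | $2^{\varepsilon n/\log n}$ | $2^{o(n/\log n)}$ | Gap-ETH |

*Table 1: Approximability of CAUSAL-CFE. Here $\varepsilon>0$ is an arbitrary constant.*

### 3.2 Related Optimization Problems

Choosing which features to hold resembles maximizing the gradient norm of a ReLU network over all activation patterns. Semidefinite programs (SDPs) for that task were given by Fazlyab et al. (2019), and our relaxation is of the same kind. Wang et al. (2022) proved Grothendieck-type guarantees for one hidden layer. The new element in Theorem 1 is a rounding procedure for any number of layers, with skip connections, whose loss is independent of the width.

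The problem is also related to optimizing products of matrices (Blondel & Nesterov, 2005; Wu & He, 2020). Our Lemma 1 combines tensor powers, as used by Barvinok (2014), with barycentric spanners (Awerbuch & Kleinberg, 2008). We apply it in the merge-and-reduce style of geometric coresets (Agarwal et al., 2004).

For Bayesian networks with bounded treewidth and bounded domains, de Campos (2011) gave an FPTAS for MAP by multiplicative rounding. That approach needs nonnegative terms, whereas causal paths can cancel. Finally, our Max-Cut gadget is the cut-norm construction of Alon & Naor (2006), and amplifying a gap by repetition is standard.

## 4 New Approximability Results for Causal Counterfactual Explanations

Our first result bounds the approximation ratio in terms of the depth alone.

**Theorem 1.** *CAUSAL-CFE has a randomized polynomial-time $2.8^D$-approximation algorithm, and a deterministic one with ratio $2^{O(D)}$.*

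The algorithm solves an SDP in which the change of each feature is a vector. A backward pass through the graph applies Fact 2 once per layer. Each application replaces the objective by a sum of absolute values of linear forms in the earlier layers. A forward pass then chooses the interventions.

For deep graphs, a different algorithm trades time for accuracy.

**Theorem 2.** *For $\log n\le B\le n/\log n$, CAUSAL-CFE has a deterministic $2^{n/B}$-approximation algorithm with running time $2^{O(B)}\mathrm{poly}$. In particular, for every fixed $\varepsilon>0$, the ratio $2^{\varepsilon n/\log n}$ is achievable in polynomial time.*

Here the features are split into blocks of length $B$, which are merged in a binary tree. After each merge we keep only $2^{O(B)}$ representative choices. A merge at level $k$ loses a factor $2^{O(k)}$, independently of $B$, and there are $O(n/(2^kB))$ such merges. The total loss is therefore $2^{O(n/B)}$.

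Neither algorithm can be improved beyond the constants in the exponents.

**Theorem 3.** *There is $c>0$ such that the following statements hold, even if all features are actionable, all $w_{ij}\in\{0,\pm1\}$, and the model reads a single feature.*

*(a) If P ≠ NP, then for no fixed $D\ge4$ is there a polynomial-time $2^{cD}$-approximation on instances of depth at most $D$.*

*(b) Let $D=D(n)\ge4$ be integer-valued, nondecreasing and computable in time polynomial in $n$, with $D=o(n/\log n)$. Under Gap-ETH, there is no $2^{cD}$-approximation with running time $2^{cn/D}\mathrm{poly}$ on instances of depth at most $D(n)$.*

*(c) Under Gap-ETH, there is no polynomial-time $2^{o(n/\log n)}$-approximation, even on instances of depth at most $\kappa n/\log n$, for any fixed $\kappa>0$.*

In this sense the polynomial-time threshold is

$$2^{\Theta(\min\{D,\ n/\log n\})}.$$

Part (b) with $D\approx n/B$ matches the trade-off of Theorem 2 for superpolynomial running times.

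Next we ask when nearly optimal explanations can be computed.

**Theorem 4.** *For $0<\varepsilon\le1$, CAUSAL-CFE on causal graphs of treewidth $t\ge1$ has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $(n/\varepsilon)^{O(t^2)}\mathrm{poly}$. If the skeleton is restricted to a minor-closed class $\mathcal C$, then the following dichotomy holds.*

*(a) If $\mathcal C$ has bounded treewidth, there is an FPTAS.*

*(b) Otherwise, approximation within $2^{n^{1-\varepsilon}}$ is NP-hard for every fixed $\varepsilon\in(0,1)$.*

The next theorem shows that the FPTAS cannot be made exact. It also shows that our algorithms need the freedom to shift features in both directions.

**Theorem 5.** *Solving CAUSAL-CFE exactly is NP-hard for treewidth at most 4. If one designated feature may only be increased, then approximation within $2^{P(n)}$ is NP-hard for every polynomial $P$. The latter holds both for treewidth at most 4 and for depth at most 4.*

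Finally, the results carry over to the causal version of the WACHTER-CFE objective of Artelt et al. (2025).

**Corollary 1.** *Theorems 1–4 also hold for minimizing $(S(I,\delta)-\tau)^2+\lambda\,\theta(\delta)$, where $\lambda>0$ is part of the input.*

## 5 Discussion of Open Questions & Implications for the XAI Community

Using an interpretable model does not make good recourse easy to compute. In Theorem 3 the model compares one feature with a threshold, and all of the hardness lies in the causal mechanisms. A requirement to provide nearly cheapest recourse therefore cannot be met in general just by restricting the model class.

This hardness does not depend on holding being free. If each intervention carries an additional unit charge, the total charge is at most $n$. It becomes negligible in our reductions once $\tau$ is scaled up.

On the positive side, depth and treewidth are properties of the causal graph, so one can check before deployment which guarantee applies. Each guarantee also yields a semi-factual statement. If an $\alpha$-approximation returns cost $C$, then even the best action of cost below $C/\alpha$ would leave the decision unchanged.

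Our algorithms assume a known linear SCM and unrestricted shifts of the actionable features. Theorem 5 rules out a general extension to one-directional constraints, but additional assumptions on the signs of the coefficients may restore approximability. The optimal base in Theorem 1 and the optimal exponent in Theorem 4 remain open. So does the complexity of causal recourse on random or estimated SCMs.

## 6 Conclusion

We determined, up to constants in the exponent, how well causal counterfactuals of linear models in linear SCMs can be approximated. The achievable ratio grows exponentially with the causal depth until it saturates at $2^{\Theta(n/\log n)}$. Among minor-closed classes of causal graphs, an approximation scheme exists exactly for bounded treewidth, unless P = NP.

## References

- P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.
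- N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- S. Arnborg, D. G. Corneil, A. Proskurowski. Complexity of finding embeddings in a k-tree. *SIAM J. Algebraic Discrete Methods*, 1987.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- A. Artelt, M. Olsen, K. Tierney. On the hardness of computing counterfactual and semi-factual explanations in XAI. *TMLR*, 2025. arXiv:2601.09455.
- S. Avasarala, V. Gupta, S. Jabbari, S. Salehkaleybar, J. Ziani. The role of causality in algorithmic recourse. arXiv:2607.28497, 2026.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
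- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
- V. D. Blondel, Y. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.*, 2005.
- C. P. de Campos. New complexity results for MAP in Bayesian networks. *IJCAI*, 2011.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC* TR16-128, 2016.
- T. Eiter, T. Lukasiewicz. Complexity results for structure-based causality. *Artificial Intelligence*, 2002.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A.-H. Karimi, J. von Kügelgen, B. Schölkopf, I. Valera. Algorithmic recourse under imperfect causal knowledge: a probabilistic approach. *NeurIPS*, 2020.
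- A.-H. Karimi, B. Schölkopf, I. Valera. Algorithmic recourse: from counterfactual explanations to interventions. *FAccT*, 2021.
- T. Kloks. *Treewidth: Computations and Approximations*. Springer, 1994.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- D. Plecko, C. Wang, E. Bareinboim. Causal algorithmic recourse: foundations and methods. arXiv:2605.11373, 2026.
- N. Robertson, P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory B*, 1986.
- J. von Kügelgen, A.-H. Karimi, U. Bhatt, I. Valera, A. Weller, B. Schölkopf. On the fairness of causal algorithmic recourse. *AAAI*, 2022.
- S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harv. J. Law & Tech.*, 2017.
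- Z. Wang, G. Prakriya, S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022.
- Z. Wu, Q. He. Optimal switching sequence for switched linear systems. *SIAM J. Control Optim.*, 2020.

## A Appendix

### A.1 Proof of Theorem 1

Define the *layer* of an actionable feature as the largest number of actionable features on a directed path ending in it. Layers lie in $\{1,\dots,D\}$ and strictly increase along directed paths.

Let $\Gamma_r$ be the largest score change of an action of cost at most 1 whose nonzero shifts all lie in layer $r$. For fixed $I$, the score change is linear in $\delta$, and setting shifts to zero does not increase the cost. Hence

$$\Gamma\le\sum_{r=1}^D\Gamma_r .$$

For each $r$ we will find an action of cost at most 1 with

$$|S|\ \ge\ \frac{\Gamma_r}{K(1+K)^{D-r}}. \tag{2}$$

Since $\sum_{r=1}^DK(1+K)^{D-r}=(1+K)^D-1$, the best of these actions achieves a ratio below $(1+K)^D=2.79^D$. We fix $r$ and argue in exact arithmetic until Step 5.

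**Step 1: linear forms.** If only layer $r$ is shifted, no change reaches an actionable feature of layer at most $r$ from its parents. We may thus assume that all these features belong to $I$.

Introduce a variable $\xi_j$ for each actionable feature in layers $r,\dots,D$. In topological order, define linear forms $y_j=\sum_{i<j}w_{ij}\Delta_i$ and

$$
\Delta_j=\begin{cases}
y_j & j\notin A,\\
0 & j\text{ in a layer below }r,\\
\xi_j & j\text{ in layer }r,\\
(y_j+\xi_j)/2 & j\text{ in a layer above }r.
\end{cases}
$$

Then $S=a^\top\Delta$ is a linear form in $\xi$. For actionable $j$, the form $y_j$ involves only variables of lower layers.

The actions under consideration correspond to the real assignments with $\xi_j=\pm y_j(\xi)$ in all layers above $r$. The plus sign leaves $j$ untouched and the minus sign holds it. The variables of layer $r$ are the shifts.

Whenever $y_j$ is the zero form for some $j$ above layer $r$, we substitute $\xi_j=0$ and delete that variable before continuing. If $S$ is the zero form, (2) is trivial, so assume it is not.

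**Step 2: relaxation.** Replace each $\xi_j$ by a Euclidean vector $v_j$. For a linear form $f$, write $f(v)$ for the corresponding combination of vectors. Maximize $\|S(v)\|^2$ subject to

$$\|v_j\|^2\le\|y_j(v)\|^2\qquad\text{for all }j\text{ above layer }r \tag{3}$$

and to a cost constraint on layer $r$:

- For $p=2$, require $\sum_jc_j^2\|v_j\|^2\le1$.
- For $p=\infty$, require $c_j^2\|v_j\|^2\le1$ for each $j$.
- For $p=1$, one nonzero shift attains $\Gamma_r$. Try each $j$ in layer $r$, set the other variables of that layer to zero in Step 1, and require $c_j^2\|v_j\|^2\le1$.

This is an SDP in the Gram matrix of the $v_j$. Real assignments are feasible, so an optimal solution satisfies $\|S(v)\|\ge\Gamma_r$ (for $p=1$, in at least one of the trials).

**Step 3: backward pass.** For $k=D,\dots,r$ we construct a list $\mathcal F_k$ of linear forms in the variables of layers at most $k$. Write

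$$\Psi_k(v)=\sum_{f\in\mathcal F_k}\|f(v)\|,\qquad \Psi_k(\xi)=\sum_{f\in\mathcal F_k}|f(\xi)|.$$

Start with $\mathcal F_D=(S)$. Given $\mathcal F_k$, split each member as

$$f=f'+\sum_{j\text{ in layer }k}b_{fj}\,\xi_j,$$

where $f'$ involves only lower layers. Apply Fact 2 to the matrix $M_{fj}=b_{fj}\|v_j\|$. Let $\sigma_f$ be the row signs obtained, and put $\beta_j=\sum_f\sigma_fb_{fj}$.

In Fact 2, take the unit vectors in the directions of $\sum_jb_{fj}v_j$ and of $v_j$, using zero where a direction is undefined. This gives

$$\sum_{f\in\mathcal F_k}\Big\|\sum_jb_{fj}v_j\Big\|\ \le\ K\sum_j|\beta_j|\,\|v_j\|. \tag{4}$$

If $k>r$, let $\mathcal F_{k-1}$ consist of all the forms $f'$ together with the forms $K\beta_jy_j$ for $j$ in layer $k$. The triangle inequality, (4) and (3) give $\Psi_k(v)\le\Psi_{k-1}(v)$. Therefore

$$\Psi_r(v)\ge\Psi_D(v)=\|S(v)\|\ge\Gamma_r. \tag{5}$$

**Step 4: forward pass.** Let $\operatorname{sign}(0)=1$. In layer $r$ set $\xi_j=\operatorname{sign}(\beta_j)\|v_j\|$. These shifts cost at most 1. All forms $f'$ vanish for $k=r$, so (4) and (5) give

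$$\Psi_r(\xi)\ge\sum_{f\in\mathcal F_r}\sigma_ff(\xi)=\sum_j|\beta_j|\,\|v_j\|\ge\Gamma_r/K. \tag{6}$$

Now let $k>r$, and suppose all lower layers have been assigned. For $j$ in layer $k$ put $\eta_j=\operatorname{sign}(\beta_j)|y_j(\xi)|$. Both $\eta$ and $-\eta$ are admissible assignments of layer $k$, since each entry equals $\pm y_j(\xi)$. With $g_f=\sum_jb_{fj}\eta_j$ we have

$$\sum_f|g_f|\ \ge\ \sum_f\sigma_fg_f=\sum_j|\beta_jy_j(\xi)|.$$

The average of $\Psi_k$ over the two assignments is

$$
\begin{aligned}
\sum_f\frac{|f'(\xi)+g_f|+|f'(\xi)-g_f|}{2}
&=\sum_f\max\{|f'(\xi)|,|g_f|\}\\
&\ge\sum_f\frac{|f'(\xi)|+K|g_f|}{1+K}
\ \ge\ \frac{\Psi_{k-1}(\xi)}{1+K}.
\end{aligned}
$$

Choose the better assignment. Since $\Psi_D(\xi)=|S|$, induction from (6) proves (2).

**Step 5: running time and precision.** Each list has at most $n+1$ forms. Over a common denominator, each of the $D$ backward steps adds polynomially many bits to the coefficients.

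The feasible Gram matrices have entries bounded by $2^{\mathrm{poly}}$. Every remaining $y_j$ in (3) is a nonzero form in lower layers. Hence a positive diagonal matrix whose entries decrease fast enough from layer to layer is strictly feasible. It can be chosen with a feasible ball of radius $2^{-\mathrm{poly}}$ around it and with objective value at least $2^{-\mathrm{poly}}$.

The ellipsoid method (Grötschel et al., 1988) thus finds a feasible solution with relative error $10^{-4}$ in polynomial time. We round the numbers $\|v_j\|$ down to rationals with the same relative error, which replaces $K$ by $K/(1-10^{-4})$. The slack between $2.79^D$ and $2.8^D$ absorbs both errors. The deterministic version of Fact 2 gives the deterministic claim. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Let $Z$ be a nonempty finite set with explicitly given vectors $\varphi(z)\in\mathbb Q^N$, and let $q\ge1$ be an integer. In polynomial time one can compute $Z'\subseteq Z$ with $1\le|Z'|\le N$ such that*

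$$\max_{z\in Z}|F(z)|\le(2N)^{1/q}\max_{z\in Z'}|F(z)|$$

*for every $F:Z\to\mathbb R$ for which $F(z)^q$ is a linear function of $\varphi(z)$.*

*Proof.* If all vectors vanish, any single element will do. Otherwise choose $Z'$ so that its vectors form a basis of the span of $\varphi(Z)$. While some $\varphi(z)$ has a coefficient of absolute value above 2 in this basis, exchange it for the corresponding basis vector.

Fix a set of coordinates onto which the span projects bijectively. In these coordinates each exchange more than doubles the absolute determinant of the basis. That quantity always lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so there are polynomially many exchanges.

At the end, every $\varphi(z)$ is a combination of at most $N$ vectors from $\varphi(Z')$ with coefficients in $[-2,2]$. Hence $|F(z)|^q\le2N\max_{Z'}|F|^q$. ∎

*Proof of Theorem 2.* By (1), shifting only one feature loses at most a factor $n$. We try each $i\in A$ and give it a unit shift. A *pattern* $z$ specifies which actionable features after $i$ are held. It remains to approximately maximize $|S(z)|$.

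**Dependence on an interval.** Let $J$ be a set of $\mu$ consecutive features after $i$. Let $d\in\mathbb R^J$ collect the changes that arrive at $J$ from earlier features. Then $\Delta_J=T(z_J)d$, where the $\mu\times\mu$ matrix $T(z_J)$ depends only on the pattern on $J$.

Fix the pattern outside $J$. Then $d$ is fixed, and the changes of all later features are affine functions of $\Delta_J$. Hence

$$S(z)=s_0+g^\top T(z_J)\,d,$$

with $s_0$, $g$ and $d$ independent of $z_J$.

Let $\varphi(z_J)$ be the coefficient vector of the polynomial

$$\big(X_0Y_0+X^\top T(z_J)Y\big)^q .$$

This polynomial is homogeneous of degree $q$ in each of two groups of $\mu+1$ variables, so it has $N=\binom{\mu+q}{q}^2$ coefficients. Evaluating it at $(X_0,X,Y_0,Y)=(s_0,g,1,d)$ shows that $S^q$ is a linear function of $\varphi(z_J)$. One application of Lemma 1 therefore serves all patterns outside $J$ simultaneously.

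**Algorithm.** Let $b\ge\max\{2,\log n\}$ be an integer. Split the features after $i$ into intervals of length $b$, with the last possibly shorter. List all patterns on each interval.

At levels $k=1,2,\dots$, merge adjacent intervals in pairs, carrying an unpaired interval over unchanged. For each merged interval, form the product of the two lists and reduce it by Lemma 1 with $q=\lceil b/k\rceil$. When one interval remains, output the best pattern on its list.

**Running time.** A merge at level $k$ occurs only if $2^{k-1}b<n$. Thus $k\le b$ and $b/k\le q\le2b/k$. Since $\mu\le2^kb$,

$$\binom{\mu+q}{q}\le\big(e(1+\mu/q)\big)^q\le\big(e(1+k2^k)\big)^q\le2^{4kq}.$$

So $N\le2^{8kq}\le2^{16b}$. The vectors $\varphi$ are obtained by $q$ polynomial multiplications, and their entries have polynomial bit length. The total time is $2^{O(b)}\mathrm{poly}$.

**Approximation ratio.** Start from an optimal pattern and follow the merges in order. At each merge, replace the pattern on the merged interval by the best member of the reduced list, keeping the rest fixed. This maintains the invariant that the pattern on every current interval belongs to that interval's list.

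By Lemma 1, a replacement at level $k$ loses at most a factor $(2N)^{1/q}\le2^{9k}$. There are at most $n/(2^{k-1}b)$ merges at that level. The logarithm of the total loss is therefore at most

$$\sum_{k\ge1}\frac{9kn}{2^{k-1}b}=\frac{36n}{b}.$$

Choosing $b=\lceil36B\rceil$ gives the ratio $2^{n/B}$ for the best single shift, and hence $n\,2^{n/B}$ overall.

It remains to remove the factor $n$. If $B\le n/(2\log n)$, run the algorithm with $2B$ in place of $B$. The ratio is then $n\,2^{n/(2B)}\le2^{n/B}$.

If $n/(2\log n)<B\le n/\log n$, we reduce the initial loss. Split the features into $\lceil n/B\rceil=O(\log n)$ groups of at most $\lceil B\rceil$ features. By linearity, keeping the nonzero shifts of an optimal action in just one group loses at most a factor $O(\log n)$.

Within that group, round each $c_j|\delta_j|$ down to a power of two, and discard those below $1/n^2$. We may assume that all terms $e_j(I)\delta_j$ are nonnegative, so rounding loses at most a factor 2. By (1), the discarded terms total at most $\Gamma/n$. Keeping only the best of the $O(\log n)$ remaining magnitudes gives an action with $S=\Omega(\Gamma/\log^2n)$.

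There are $3^{\lceil B\rceil}\mathrm{poly}$ shift vectors of this form. Enumerate those of cost at most 1. For each, run the merging algorithm on all features, with the shifted features fixed in $I$ and patterns ranging over the other actionable features. The interval formula remains valid: for a shifted $j\in J$, let $d_j=\delta_j$ and remove the edges into $j$. With $b=\lceil72B\rceil$ the ratio is $O(\log^2n)\,2^{n/(2B)}$. This is at most $2^{n/B}$ for large $n$, because $2^{n/(2B)}\ge\sqrt n$. For bounded $n$, enumerate all sets $I$. ∎

### A.3 Proof of Theorem 3

**Construction.** Let $(G,k)$ be an instance of Fact 1, with $m=|V|+2|E|+1$, and let $L\ge1$. Create hub features $h_0,\dots,h_L$. Between $h_{l-1}$ and $h_l$, place a new copy of the following gadget, written without exogenous terms:

- For each vertex $i$, there is a feature $x_i=h_{l-1}$.
- For each edge $\{i,j\}$, there are two features $x_{ij}=x_i-x_j$ and $x_{ji}=x_j-x_i$.
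- The hub $h_l$ is the sum of all the edge features.

Pad with isolated features to obtain any desired number $n\ge Lm+1$ of features. All features are actionable, the score is $h_L$, and $\tau=1$. The cost weight is 1 for $h_0$ and $n^2$ for every other feature. The depth is $3L+1$.

**The optimum.** Write $z=0$ for a feature in $I$ and $z=1$ otherwise. One gadget transmits a change of $h_{l-1}$ to the equation of $h_l$ with the factor

$$\sum_{(i,j)}z_{ij}(z_i-z_j),$$

where the sum runs over both orientations of every edge.

Each edge cut by $\{i:z_i=1\}$ gives one difference $+1$ and one difference $-1$. All other differences vanish. The factor therefore has absolute value at most $\mathrm{MC}(G)$. It equals $\mathrm{MC}(G)$ if we choose a maximum cut and hold the edge features with difference $-1$.

A vertex feature influences the next hub with a factor of absolute value at most its degree, and an edge feature with factor 1. Both bounds are at most $\mathrm{MC}(G)$. So every effect has absolute value at most $\mathrm{MC}(G)^L$, and $h_0$ attains this value. By (1),

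$$\mathrm{MC}(G)^L\ \le\ \Gamma\ \le\ (1+1/n)\,\mathrm{MC}(G)^L. \tag{7}$$

Consequently, for large $m$, any ratio of at most $(1+\rho/2)^L$ distinguishes the two cases of Fact 1. Choose $0<c<\gamma$ with $2^{6c}\le1+\rho/2$. If Gap-ETH fails, only the second condition is needed.

**(a)** Take $L=\lfloor(D-1)/3\rfloor\ge D/6$ and $n=Lm+1$. The depth is at most $D$, and $2^{cD}\le(1+\rho/2)^L$.

**(b)** Let $n$ be least with $n/D(n)\ge m$. Since $D$ is nondecreasing, $n/D(n)<m+1$. Since $D(n)=o(n/\log n)$, this implies $n=2^{o(m)}$.

Take $L$ as in (a), so that $Lm+1\le Dm\le n$. The assumed algorithm would solve the problem of Fact 1 in time $2^{(c+o(1))m}$, contradicting Gap-ETH.

**(c)** Suppose that constructing the instance and running the algorithm takes time $O(n^C)$. Put

$$\gamma'=\min\{\gamma/(2C),\ \kappa/4\},\qquad n=\lceil2^{\gamma'm}\rceil,\qquad L=\lfloor(n-1)/m\rfloor .$$

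Then $L=(\gamma'+o(1))\,n/\log n$. For large $m$, the depth is at most $\kappa n/\log n$, and any ratio $2^{o(n/\log n)}$ is below $(1+\rho/2)^L$. The total time is $O(2^{\gamma m/2})$, again a contradiction. ∎

### A.4 Proof of Theorem 4

**Discretization.** Let $M=\lceil4n/\varepsilon\rceil$. Consider actions of cost at most $M$ with shifts $\delta_j=k_j/c_j$, where the $k_j$ are integers in $[-M,M]$.

Scale an action attaining $\Gamma$ by $M$ and round each $c_j\delta_j$ toward zero. By (1), the resulting action has $S\ge(M-n)\Gamma$. Since $(1-\varepsilon/4)/(1+\varepsilon/3)\ge1/(1+\varepsilon)$, it suffices to maximize $|S|$ over the discrete actions within a factor $1+\varepsilon/3$.

Define the *load* of a partial action as $\sum_j|k_j|^p$ for $p\in\{1,2\}$. Only the integer loads from 0 to $M^p$ are allowed. For $p=\infty$, give every partial action load 0.

**Path sums.** Add a source $\mathsf{in}$ and a sink $\mathsf{out}$ to the causal graph. Let $z_j=0$ for $j\in I$, and let $z_j=1$ and $\delta_j=0$ otherwise. Use the edge weights

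$$\mathsf{in}\to j:\ \delta_j,\qquad i\to j:\ w_{ij}z_j,\qquad j\to\mathsf{out}:\ a_j .$$

Then $S$ is the sum, over all paths from $\mathsf{in}$ to $\mathsf{out}$, of the product of the weights on the path.

In time $n^{O(t)}$, compute a nice tree decomposition of the skeleton with width $t$, with $R=O(tn)$ nodes, and with empty root and leaf bags (Arnborg et al., 1987; Kloks, 1994). For a node with bag $X$, let $U$ be the set of features that occur below it but not in $X$. Every neighbor of $U$ in the skeleton lies in $U\cup X$.

For $i\in X\cup\{\mathsf{in}\}$ and $j\in X\cup\{\mathsf{out}\}$, let $T_{ij}$ be the total weight of the paths from $i$ to $j$ whose interior is nonempty and lies in $U$. If $j\in X$, omit the factor $z_j$ of the last edge. The matrix $T$ has at most $(t+2)^2$ entries and depends only on the partial action on $U$.

Fix the action outside $U$, and group the paths from $\mathsf{in}$ to $\mathsf{out}$ by their sequence of vertices outside $U$. Each such sequence is increasing in topological order, so it contains each consecutive pair $(i,j)$ at most once. Hence $S$ is a polynomial in the entries of $T$ with degree at most 1 in each entry.

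It follows that $S^q$ is a linear function of the vector $\varphi$ of all monomials with degree at most $q$ in each entry. This vector has length at most $N=(q+1)^{(t+2)^2}$. Choose $q$, polynomial in $n/\varepsilon$, such that $(2N)^{R/q}\le1+\varepsilon/3$.

**Dynamic program.** For each node, we keep a list of partial actions on $U$.

- A leaf has only the empty partial action.
- An introduce node inherits the list of its child.
- A forget node extends each listed action by all options for the forgotten feature. There are at most $2M+2$ options.
- A join node combines all pairs from its two children, whose sets $U$ are disjoint.

At every node, discard the actions whose load is too large, and apply Lemma 1 separately for each load. At the root, output the listed action with the largest $|S|$. The time is $(n/\varepsilon)^{O(t^2)}\mathrm{poly}$.

For correctness, start from an optimal discrete action and visit the nodes bottom-up. At each node, replace its restriction to $U$ by the best retained partial action of the same load. By induction, the restriction was among the candidates before the reduction. The replacement respects the cost bound and loses at most a factor $(2N)^{1/q}$. After $R$ steps, the action is on the root list and the total loss is at most $1+\varepsilon/3$. This proves the first claim and (a).

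**Part (b).** A minor-closed class of unbounded treewidth contains every planar graph (Robertson & Seymour, 1986). It is therefore enough to make the construction of Section A.3 planar.

Draw one gadget on four horizontal levels, with straight downward edges and no three edges crossing at one point. Crossings occur only between the vertex level and the edge level. Replace each crossing by five non-actionable features:

- copies $x$ and $x'$ of the two incoming values, at the top left and top right;
- their sum $s=x+x'$, in the center;
- $s-x=x'$ at the bottom left, and $s-x'=x$ at the bottom right.

These five features can be drawn inside a small disc with downward edges and no crossings. They exchange the two values, and no action can intervene on them.

The resulting gadget is planar, acyclic and of size $m'=m^{O(1)}$. It has the same effects as before. Stacking $L$ copies preserves planarity, and (7) still holds with $n=Lm'+1$. Taking $L$ to be a sufficiently large fixed power of $m'$ gives $2^{n^{1-\varepsilon}}\le(1+\rho/2)^L$ for large $m$. The reduction runs in polynomial time. ∎

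### A.5 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* We reduce from the NP-complete Partition problem, which asks whether positive integers $b_1,\dots,b_m$ have a signed sum equal to zero. Put $b=\sum_jb_j$, $\alpha_j=b_j/b$ and $\eta=1/(100b^2)$.

Create root features $x_0,y_0$. For $j=1,\dots,m$, create the features

$$g_j=y_{j-1},\qquad (x_j,y_j)=\mathrm{Rot}(\alpha_j)\,\big(x_{j-1},\ 2g_j-y_{j-1}\big),$$

where $\mathrm{Rot}$ denotes a rotation of the plane. The score is $x_m$. The actionable features are $x_0$, with cost weight 1, and the $g_j$, with cost weight $C\ge3m/\eta$. The bags $\{x_{j-1},y_{j-1},g_j,x_j,y_j\}$ show that the treewidth is at most 4.

Holding $g_j$ reflects the current change vector in the first axis before it is rotated. The possible effects of $x_0$ are therefore exactly the numbers $\cos(\sum_j\pm\alpha_j)$. If a partition exists, one of them is 1. Otherwise all the angles have absolute value in $[1/b,1]$, and all these effects lie in $[0,\,1-1/(3b^2)]$.

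Replace each rotation by a rational matrix within $\eta/(2m)$ in operator norm. This changes the effects of $x_0$ by at most $\eta$. The effects of the $g_j$ have absolute value at most 3. By (1), $\Gamma\ge1-\eta$ for a yes-instance, whereas

$$\Gamma\le1-\frac1{3b^2}+2\eta<1-\eta$$

for a no-instance. This proves that exact optimization is NP-hard.

Now allow $x_0$ only to be increased, and subtract $(1-1/(6b^2))\,x_0$ from the score. In a yes-instance, unit cost achieves a score change of at least $1/(7b^2)$. In a no-instance, every effect of $x_0$ is negative, so unit cost achieves at most $3m/C$. With $C=300mb^2\,2^{P(n)}$, the gap exceeds $2^{P(n)}$, and $C$ has polynomial bit length.

For depth 4, use Section A.3 with $L=1$. Allow $h_0$ only to be increased, subtract $(k-\frac12)h_0$ from the score, and give all other features the cost weight $C=4n^2\,2^{P(n)}$. If $\mathrm{MC}(G)\ge k$, unit cost achieves a score change of at least $1/2$. Otherwise every effect of $h_0$ is negative, and unit cost achieves at most $n\,\mathrm{MC}(G)/C\le2^{-P(n)}/4$. ∎

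*Proof of Corollary 1.* Suppose an action satisfies $|S|/\theta\ge\Gamma/\alpha$. A scalar multiple of its shifts reproduces the score change of any other action at no more than $\alpha$ times that action's cost. Minimizing the penalized objective over this one scalar therefore gives an $\alpha$-approximation. Rounding the scalar causes an arbitrarily small relative error, which the constants in our algorithms can absorb. If $\Gamma=0$, the empty action is optimal.

For the lower bounds, take $\tau=\lambda=1$. For $\Gamma\ge1$ the optimal value is

$$\min_{s\ge0}\big\{(1-\Gamma s)^2+s\big\}=\frac1\Gamma\Big(1-\frac1{4\Gamma}\Big).$$

In the reductions for Theorems 3 and 4, $\Gamma\ge\mathrm{MC}(G)$ tends to infinity with $m$. The optimal value is thus $(1-o(1))/\Gamma$, and the ratio $(1+\rho/2)^L$ still distinguishes the two cases of Fact 1. ∎
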